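# Facility Location with Capacity Constraints: Lower Bounds Beyond Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study truthful mechanisms for the $m$-Capacitated Facility Location Problem ($m$-CFLP) on a line, where $m$ facilities of capacity $k$ serve $n=mk$ agents. Auricchio, Wang, and Zhang showed that the best approximation ratio for the Social Cost among deterministic, truthful, and anonymous mechanisms is about $n/2$. Without anonymity their lower bound is $3$, and they left its improvement open. We show that no universal constant is achievable.

First, every deterministic truthful mechanism has ratio $\Omega(\min\{m^{1/6},k^{1/8}\})$, which is $\Omega(n^{1/14})$ when $k=m^{4/3}$. Second, for every $k\ge2$, every universally truthful mechanism has ratio $\Omega(2^{\sqrt{\log_2m}}/\sqrt{\log_2 m})$. The potential argument behind the first bound also applies to facilities with fixed, suitably chosen positions on a line. There it gives an $\Omega(n^{1/12})$ lower bound for all universally truthful assignment mechanisms.

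## 1 Introduction

Mechanism Design without money asks how well a social objective can be approximated when the input is held by self-interested agents [Procaccia and Tennenholtz, 2013]. In the $m$-CFLP, the agents report positions on a line. A mechanism places $m$ facilities of limited capacity and decides which facility serves each agent. It is *truthful* if no agent can get a closer facility by lying. The Social Cost (SC) is the total distance between the agents and their facilities.

Auricchio et al. [2024] studied the case of $m$ facilities of capacity $k$ and $n=mk$ agents. Their Propagating Median and Propagating InnerPoint Mechanisms are truthful. They attain ratio $\frac{k(m-1)}2+1$ for odd $m$ and $\frac{km}2-1$ for even $m$, respectively. These values are optimal among deterministic, truthful, and *anonymous* mechanisms.

Anonymity matters in this model. Together with truthfulness, it forces agents at the same position to incur the same cost, so if one member of a crowd has to travel, all of them do. A general mechanism may single out one agent, for example by a priority order. For such mechanisms, Auricchio et al. prove a lower bound of $3$ when $k>3$, and improving it is the first open problem in their conclusion. In particular, their results leave room for a constant ratio.

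**Our Contribution.** We prove three lower bounds. None assumes anonymity, continuity, or that the facilities are placed at reported positions.

1. Every deterministic truthful mechanism has ratio $\Omega(\min\{m^{1/6},k^{1/8}\})$ (Theorem 1). As a guarantee in terms of $n$ that holds for all $m$ and $k$, the ratio of the propagating mechanisms therefore cannot be improved to $o(n^{1/14})$.
2. There are fixed facility positions on the line for which every universally truthful assignment mechanism has ratio $\Omega(n^{1/12})$ (Theorem 2).
3. For every $k\ge2$, every universally truthful mechanism for the $m$-CFLP has ratio $\Omega(2^{\sqrt{\log m}}/\sqrt{\log m})$ (Theorem 3). This exceeds every power of $\log m$, even when each facility serves only two agents.

These results are asymptotic. With our constants, they exceed $3$ only on very large instances.

| Truthful mechanisms | Parameters | Lower bound | Source |
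|---|---|---|---|
| Deterministic, anonymous | $m,k\ge2$ | $\Theta(n)$, tight | Auricchio et al. |
| Deterministic | $m\ge2$, $k>3$ | $3$ | Auricchio et al. |
| Deterministic | $m=t^6$, $k=t^8$ | $n^{1/14}/64$ | Theorem 1 |
| Universally truthful | $m\ge8$, $k\ge2$ | $2^{\sqrt{\log m}}/(80\sqrt{\log m})$ | Theorem 3 |

*Table 1: Lower bounds for the SC in the $m$-CFLP with equal capacities and $n=mk$. In every row, the propagating mechanisms give an upper bound of at most $n/2$.*

**Related works.** The model is due to Aziz et al. [2020]. For two facilities, a preprint of Walsh [2020, Theorem 6] states a lower bound of $k-1$ without mentioning anonymity. Its proof infers from truthfulness and unanimity that the two facilities coincide when $k-1$ agents are at $0$ and $k+1$ are at $1$. This inference fails for non-anonymous mechanisms: the serial dictatorship in Example 1 of that preprint separates the facilities whenever its first two agents disagree. We therefore regard that bound as established only for anonymous mechanisms.

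Truthful assignment to fixed facilities was introduced by Caragiannis et al. [2016]. They prove a lower bound of $3$ for all truthful mechanisms. They also show that the ratio of Random Serial Dictatorship is at least polynomial in $n$ and at most $n$. For mechanisms that see only the agents' rankings, Anari et al. [2023] prove an $\Omega(\log n)$ lower bound, and an exponential one for a class that includes Serial Dictatorship.

The closest result is by Charikar et al. [2026], who prove a $2^{\Omega(\sqrt{\log n})}$ lower bound for truthful ordinal matching mechanisms. They place groups of geometrically increasing size at geometrically increasing distances, and let an agent impersonate the next group. Theorem 3 uses a two-sided version of this construction, which handles movable facilities and exact reports. The polynomial bounds of Theorems 1 and 2 come from a different construction and argument.

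We also use two standard tools. One is averaging over the names of the agents, as in Caragiannis et al. [2016]. The other is the study of the gaps in the set of outcomes that one agent can obtain, as in Fotakis and Tzamos [2014].

## 2 Preliminaries

**The $m$-CFLP with equal capacities and no spare capacity.** An instance is a vector $\vec x\in\mathbb R^n$ with $n=mk$. Its entries are indexed by the names of the agents and are not sorted. A solution places $m$ facilities, possibly at coinciding points, and assigns exactly $k$ agents to each. We write $SC_{opt}(\vec x)$ for the minimum Social Cost. Logarithms are in base $2$.

**Mechanism Design framework.** Given a deterministic mechanism $f$, let $f_i(\vec x)$ be the position of the facility serving agent $i$, and let $SC_f(\vec x)=\sum_i|x_i-f_i(\vec x)|$. The mechanism is truthful if
$$|x_i-f_i(\vec x)|\le|x_i-f_i(x_i',\vec x_{-i})|\qquad\text{for all }i,\ \vec x,\ x_i'.$$
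A *universally truthful* mechanism is a probability distribution over deterministic truthful mechanisms. The approximation ratio $ar_{SC}(f)$ is the least $\rho\in[1,\infty]$ such that $\mathbb E[SC_f(\vec x)]\le\rho\,SC_{opt}(\vec x)$ for every $\vec x$.

In the *facility assignment problem*, the positions of the facilities are fixed and public. Both the mechanism and the optimum choose only the assignment.

**Random arrangements.** Fix a finite set of points. A *count vector* $N$ specifies the number $N_p$ of agents at each point $p$. We denote by $e_p$ the count vector of a single agent at $p$. If $N$ has total $n$, a *random arrangement of $N$* is a uniformly random instance with these counts.

If $Z$ has total $n-1$, a *random view of $Z$* is a pair $(I,\vec z)$. Here $I$ is a uniformly random agent, and $\vec z$ is a uniformly random placement of the other agents with counts $Z$. We write $(p,\vec z)$ for the instance in which $I$ reports $p$.

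**Lemma 1.** *Let $N=Z+e_p$, let $\vec x$ be a random arrangement of $N$, and let $(I,\vec z)$ be a random view of $Z$. For every real function $\psi$,*
$$\mathbb E\Big[\sum_{i:\,x_i=p}\psi(i,\vec x)\Big]=N_p\,\mathbb E\big[\psi(I,(p,\vec z))\big].$$

*Proof.* The views of $Z$ are equally likely. They are in bijection with the pairs $(i,\vec x)$ such that $\vec x$ has counts $N$ and $x_i=p$. Each instance with counts $N$ belongs to exactly $N_p$ such pairs. ∎

The distribution of the view does not depend on $p$. This lets us compare different reports of one agent without assuming anonymity.

## 3 The $m$-CFLP with Large Capacities

In this section, we prove our main result.

**Theorem 1.** *Let $t$ be a positive integer, $m\ge t^6$, $k\ge t^8$, and $n=mk$. Every deterministic truthful mechanism $f$ for the $m$-CFLP with capacity $k$ satisfies $ar_{SC}(f)\ge t/64$.*

We place the agents on a sequence of sites whose populations grow, and whose gaps shrink, from left to right. The leftmost site is short of agents, so some agents must be sent to the left. This decreases the total value of an increasing potential on the sites.

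We then show that, on average over the reports of an agent, a truthful rule decreases this potential by only $O(1/t)$ per unit of cost. Finally, the large capacity prevents the mechanism from avoiding the problem by moving the facilities.

In Sections 3.1 and 3.2 we assume only that $t\ge12$, $m\ge t^6$, and $k\ge8t^6$.

### 3.1 The Sites and the Potential

Let $L=t^2$. For $j\in\{0,\dots,L\}$, *site $j$* is the point
$$p_j=j-\frac{j^2}{4L}.$$
The gaps $p_j-p_{j-1}$ are decreasing and lie in $(\frac12,1)$. We set $m_j=j^2$ for $1\le j\le L$ and $m_0=m-\sum_{j=1}^Lj^2$. Since $m\ge L^3$, we have $m_0\ge1$. The *reference placement* has $m_j$ facilities at site $j$.

The potential is defined by
$$g_0=0,\qquad g_1=1,\qquad g_{j+1}=\Big(1+\frac1{2j}\Big)g_j\quad(j\ge1).$$
It grows like $\sqrt j$. Let $w_j=g_j-g_{j-1}$. The proof of the next lemma is a computation, which we give in the Appendix.

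**Lemma 2.** *(i) We have $1=w_1>w_2>\dots>0$ and $g_L/L\le\frac3{2t}$.*

*(ii) For all integers $0\le a<b$,*
$$H(a,b):=\sum_{a<j<\frac{a+b}2}j^2(g_a-g_j)+\sum_{\frac{a+b}2\le j<b}j^2(g_b-g_j)\ \ge\ 0.$$

**Example 1.** Suppose that the facilities are at the sites and that a truthful rule sends an agent from site $1$ to site $0$. No report can give this agent site $1$ or site $2$, since it prefers both to site $0$. If some report gives it site $3$, then it is sent to site $3$ when it reports site $2$. The first move changes the potential by $-1$, and the second by $g_3-g_2=\frac38$. Site $2$ has four times the weight of site $1$, so the weighted change is $H(0,3)=\frac12>0$.

The next lemma extends this example to every set of obtainable sites. In it, $\pi(j)$ stands for the site that an agent receives when it reports site $j$, with the other reports fixed. The slack in (1) will absorb small shifts of the facilities.

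**Lemma 3.** *Let $\pi:\{0,\dots,L\}\to\{0,\dots,L\}$ satisfy*
$$|p_j-p_{\pi(j)}|<|p_j-p_{\pi(l)}|+\frac1{2L}\qquad\text{for all }j,l.\tag{1}$$
*Then*
$$\sum_{j=0}^Lm_j\Big(g_{\pi(j)}-g_j+\frac3t\,|\pi(j)-j|\Big)\ge0.\tag{2}$$

*Proof.* Let $S$ be the image of $\pi$. We first prove two facts.

(A) *If $a\in S$ and $a\le j$, then $\pi(j)\ge a$.* Otherwise $|p_j-p_{\pi(j)}|\ge|p_j-p_a|+\frac12$, which contradicts (1).

(B) *If $a<b$ are consecutive elements of $S$ and $\frac{a+b}2\le j<b$, then $\pi(j)\ge b$.* Otherwise $\pi(j)=a$ by (A). Since $a<j<b$, we have $b-a\ge2$. The function $p(v)=v-\frac{v^2}{4L}$ is increasing on $[0,L]$, so
$$(p_j-p_a)-(p_b-p_j)\ge2p\Big(\frac{a+b}2\Big)-p(a)-p(b)=\frac{(b-a)^2}{8L}\ge\frac1{2L}.$$
This again contradicts (1).

We now split the sum in (2) into three parts. If $j<\min S$ or $j\in S$, then $\pi(j)\ge j$, so the term of $j$ is non-negative. This case includes $j=0$.

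Next, consider the indices strictly between two consecutive elements $a<b$ of $S$. By (A), (B), and Lemma 2(ii), their terms sum to at least $H(a,b)\ge0$.

Finally, let $a=\max S$. Every $j>a$ has $\pi(j)=a$ by (A). Since $g$ is increasing and concave with $g_0=0$, Lemma 2(i) gives
$$g_j-g_a\le g_L-g_a\le(L-a)\frac{g_L}L\le\frac3t\cdot\frac{L-a}2.$$
The weights $j^2$ are increasing, so the weighted average of $j-a$ over $a<j\le L$ is at least $\frac{L-a}2$. Hence
$$\sum_{j=a+1}^Lj^2(g_j-g_a)\le\frac3t\sum_{j=a+1}^Lj^2(j-a),$$
and the third part is non-negative as well. ∎

### 3.2 Assigning Agents to Sites

Lemma 3 concerns one agent in many instances, whereas the Social Cost concerns many agents in one instance. To connect the two, we average over a family of instances that is almost unchanged when one agent moves.

Let $s=t^3$ and $\sigma=sL=t^5$. For a count vector $N$ on the sites, define
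$$F_j(N)=\sum_{l=j}^L(N_l-km_l),\qquad 1\le j\le L.$$
This is the excess of agents over reference capacity at the sites $j,\dots,L$. Let $\widetilde F=(F_1-\sigma,F_2,\dots,F_L)$. We use three families of count vectors:

- $\mathcal A$ contains those with total $n$ and $\widetilde F\in\{0,\dots,s\}^L$;
- $\mathcal A^\circ$ contains those with total $n$ and $\widetilde F\in\{1,\dots,s-1\}^L$;
- $\mathcal Z$ contains those with total $n-1$ and $\widetilde F\in\{0,\dots,s-1\}^L$.

In each case, the total and the value of $\widetilde F$ determine a unique integer vector. Its $j$-th entry differs from $km_j$ by at most $\sigma+s+1\le2\sigma$. Since $k\ge8t\sigma$, every entry is at least $k/2$, so this vector is indeed a count vector. Hence $|\mathcal A|=(s+1)^L$ and $|\mathcal A^\circ|=(s-1)^L$, and
$$|km_j-N_j|\le2\sigma\le\frac{N_j}{2t}\qquad\text{for all }N\in\mathcal A\text{ and all }j.\tag{3}$$
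Bernoulli's inequality gives $|\mathcal A^\circ|/|\mathcal A|\ge1-\frac{2L}{s+1}\ge1-\frac2t$. Therefore
$$|\mathcal A\setminus\mathcal A^\circ|\le\frac2{t-2}|\mathcal A^\circ|\le\frac3t|\mathcal A^\circ|.\tag{4}$$
Adding an agent at site $j$ increases $F_1,\dots,F_j$ by one and leaves the other coordinates unchanged. Thus, for every $j$,
$$Z\in\mathcal Z\ \Rightarrow\ Z+e_j\in\mathcal A,\qquad\quad N\in\mathcal A^\circ\ \Rightarrow\ N-e_j\in\mathcal Z.\tag{5}$$

We identify $\vec u\in\{0,\dots,L\}^n$ with the instance $(p_{u_1},\dots,p_{u_n})$, and call it *admissible* if its count vector $N$ lies in $\mathcal A$. If we assign its agents to the reference placement in left-to-right order, exactly $F_j(N)$ of them cross the gap between sites $j-1$ and $j$. So every admissible instance has an assignment to the reference placement of cost at most
$$\sum_{j=1}^LF_j(N)\le\sigma+sL=2t^5.\tag{6}$$

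A *site rule* $\varphi$ maps each admissible $\vec u$ to a vector $\varphi(\vec u)\in\{0,\dots,L\}^n$, subject to two conditions.

- **(R1)** For each $j$, exactly $km_j$ agents have $\varphi_i(\vec u)=j$.
- **(R2)** If the admissible instances $\vec u$ and $\vec u'$ agree outside coordinate $i$, then
$$|p_{u_i}-p_{\varphi_i(\vec u)}|<|p_{u_i}-p_{\varphi_i(\vec u')}|+\frac1{2L}.$$

The *displacement* of $\varphi$ on $\vec u$ is $\sum_i|\varphi_i(\vec u)-u_i|$.

**Lemma 4.** *For every probability distribution over site rules, some admissible instance has expected displacement at least $t^6/8$.*

*Proof.* Let $D^*$ be the largest expected displacement of an admissible instance. For $N\in\mathcal A$, let $\vec u$ be a random arrangement of $N$, independent of $\varphi$. Define
$$\Delta(N,j)=\frac1{N_j}\,\mathbb E\sum_{i:\,u_i=j}\big(g_{\varphi_i(\vec u)}-g_j\big),\qquad D(N,j)=\frac1{N_j}\,\mathbb E\sum_{i:\,u_i=j}|\varphi_i(\vec u)-j|.$$
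By Lemma 2(i), we have $|\Delta(N,j)|\le D(N,j)$. By the definition of $D^*$,
$$\sum_jN_jD(N,j)\le D^*.\tag{7}$$
By (R1) and summation by parts,
$$\sum_jN_j\Delta(N,j)=\sum_j(km_j-N_j)g_j=-\sum_{j=1}^Lw_jF_j(N)\le-\sigma.\tag{8}$$

Set $T(N,j)=km_j\big(\Delta(N,j)+\frac3tD(N,j)\big)$. Inequality (3) gives
$$
\begin{aligned}
T(N,j)&\le N_j\Delta(N,j)+\Big(\frac1{2t}+\frac3t\Big(1+\frac1{2t}\Big)\Big)N_jD(N,j)\\
&\le N_j\Delta(N,j)+\frac4tN_jD(N,j).
\end{aligned}\tag{9}
$$
Since $t\ge12$, it follows that
$$T(N,j)\le\frac43N_jD(N,j).\tag{10}$$

Now fix $Z\in\mathcal Z$ and take a random view $(I,\vec z)$ of $Z$. By (5), all the instances $(j,\vec z)$ are admissible. By (R2), the map $\pi(j)=\varphi_I(j,\vec z)$ satisfies (1) for every realization of the view and of the rule. Taking expectations in (2) and applying Lemma 1 to each $j$, we obtain
$$\sum_{j=0}^LT(Z+e_j,j)\ge0.$$

We sum this inequality over $Z\in\mathcal Z$. Each pair $(N,j)$ occurs at most once. By (5), only pairs with $N\in\mathcal A$ occur, and all pairs with $N\in\mathcal A^\circ$ occur.

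By (7), (8), and (9), each $N\in\mathcal A^\circ$ contributes at most $-\sigma+\frac4tD^*$. The right-hand side of (10) is non-negative, so by (7) each $N\in\mathcal A\setminus\mathcal A^\circ$ contributes at most $\frac43D^*$, whichever of its pairs occur. Using (4), we conclude that
$$0\le|\mathcal A^\circ|\Big(-\sigma+\frac4tD^*\Big)+\frac3t|\mathcal A^\circ|\cdot\frac43D^*.$$
Hence $D^*\ge t\sigma/8=t^6/8$. ∎

### 3.3 From Site Rules to Lower Bounds

It remains to show that a deterministic truthful mechanism with a small ratio induces a site rule.

*Proof of Theorem 1.* Suppose that $ar_{SC}(f)<t/64$. Then $t>64$ and $k\ge t^8\ge8t^6$, so the construction above applies. By (6), every admissible instance satisfies
$$SC_f(\vec u)<\frac{t^6}{32}.\tag{11}$$

Let $\delta=\frac1{4L}$. Suppose that, on an admissible instance, some facility is at distance at least $\delta$ from every site. Its $k$ agents then pay at least $k\delta\ge t^6/4$ in total, which contradicts (11). Every facility is therefore at distance less than $\delta$ from a site. This site is unique because the gaps exceed $\frac12$. Let $\varphi_i(\vec u)$ be the site associated with the facility of agent $i$.

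If $d=|\varphi_i(\vec u)-u_i|\ge1$, then agent $i$ pays at least $d/2-\delta\ge d/4$. Hence, by (11),
$$\sum_i|\varphi_i(\vec u)-u_i|<\frac{t^6}8\qquad\text{for every admissible }\vec u.\tag{12}$$

We claim that $\varphi$ is a site rule. If $\vec u$ and $\vec u'$ are admissible and agree outside coordinate $i$, truthfulness gives
$$|p_{u_i}-p_{\varphi_i(\vec u)}|-\delta<|p_{u_i}-f_i(\vec u)|\le|p_{u_i}-f_i(\vec u')|<|p_{u_i}-p_{\varphi_i(\vec u')}|+\delta.$$
This proves (R2).

To prove (R1), let $N$ be the count vector of $\vec u$, and let $m_l'$ be the number of facilities associated with site $l$. For $1\le j\le L$, the quantity
$$F_j'=\sum_{l=j}^L(N_l-km_l')$$
is the net number of agents that $\varphi$ sends from the sites $j,\dots,L$ to the sites $0,\dots,j-1$. By (12), $|F_j'|<t^6/8$. The difference $F_j'-F_j(N)$ is a multiple of $k$, and its absolute value is less than $t^6/8+2t^5<k$. It is therefore zero for every $j$. Since there are $m$ facilities in total, $m_l'=m_l$ for all $l$, which proves (R1).

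Thus $\varphi$ is a site rule, and (12) contradicts Lemma 4. ∎

When the facilities are fixed, (R1) holds automatically, so the argument also covers randomized mechanisms.

**Theorem 2.** *Let $t$ be a positive integer, $m\ge t^6$, $k\ge8t^6$, and $n=mk$. There are positions on the line, not necessarily distinct, for $m$ facilities of capacity $k$ such that every universally truthful assignment mechanism has ratio at least $t/32$. For $m=t^6$ and $k=8t^6$, this is $\Omega(n^{1/12})$.*

*Proof.* The claim is trivial for $t\le32$. Otherwise, use the reference placement. On admissible instances, every deterministic truthful assignment mechanism is a site rule. By Lemma 4, some admissible instance has expected displacement at least $t^6/8$. The gaps exceed $\frac12$, so its expected Social Cost is at least $t^6/16$. By (6), its optimal cost is at most $2t^5$. ∎

Random Serial Dictatorship is universally truthful and has ratio at most $n$ [Caragiannis et al., 2016]. Hence, over assignment instances with at most $n$ agents, the best universally truthful ratio is $n^{\Theta(1)}$, already on the line.

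## 4 The $m$-CFLP with Any Capacity $k\ge2$

When $k$ is small, moving a facility is cheap and the proof of Theorem 1 does not apply. We use instead the geometrically growing groups of Charikar et al. [2026]. Since the facilities are movable, an imbalance can be repaired from either side. We therefore mirror the groups around the origin and use divisibility by $k$ to force one facility to serve both sides.

**Theorem 3.** *Let $k\ge2$, $m\ge8$, and $n=mk$. Every universally truthful mechanism $f$ for the $m$-CFLP with capacity $k$ satisfies*
$$ar_{SC}(f)\ge\frac{2^{\sqrt{\log m}}}{80\sqrt{\log m}}.$$

*Proof.* Let $\rho=ar_{SC}(f)$, and let $J\ge1$ be the largest integer such that $4(J^22^J)^J\le m$. We first show that $\rho\ge2^J/10$. This is trivial for $J=1$, so assume $J\ge2$. Set $r=J^22^J$ and $q=2-1/J$.

For $0\le j<J$, place $kr^j$ agents at each of the points $q^j$ and $-q^j$. Divide the remaining agents between $q^J$ and $-q^J$ so that each point receives a multiple of $k$ that is at least $kr^J$. This is possible because $2\sum_{j=0}^Jr^j\le4r^J\le m$. Finally, move one agent from $1$ to $-1$, and let $N$ be the resulting count vector. Every arrangement of $N$ has optimal cost at most $2$.

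Call agent $i$ *stranded* if its cost is at least $|x_i|$. The number of agents with a negative position is congruent to $1$ modulo $k$. Hence some facility serves two agents $i$ and $l$ with $x_i<0<x_l$. Their costs sum to at least $|x_i|+|x_l|$, so one of them is stranded. We now bound from above the expected number of stranded agents in a random arrangement of $N$.

A stranded agent at $\pm q^J$ pays at least $q^J=2^J(1-\frac1{2J})^J\ge2^{J-1}$. The expected Social Cost is at most $2\rho$, so the expected number of such agents is at most $4\rho/2^J$.

Next, let $p=\pm q^j$ with $j<J$. Set $p'=qp$, $Z=N-e_p$, and $N'=Z+e_{p'}$. Take a random view $(I,\vec z)$ of $Z$, and let $y=f_I(p,\vec z)$ and $y'=f_I(p',\vec z)$, using the same realization of $f$ for both. If $|y-p|\ge q^j$, truthfulness gives $|y'-p|\ge q^j$, and therefore
$$|y'-p'|\ge q^j-(q-1)q^j=\frac{q^j}J.$$
Every arrangement of $N'$ has optimal cost at most $2+(q-1)q^j\le3q^j$, and $N'_{p'}\ge kr^{j+1}$. Lemma 1, applied to $N'$, gives $kr^{j+1}\,\mathbb E|y'-p'|\le3\rho q^j$. By Markov's inequality,
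$$\Pr\big[|y-p|\ge q^j\big]\le\Pr\Big[|y'-p'|\ge\frac{q^j}J\Big]\le\frac{3\rho J}{kr^{j+1}}.$$
In $N$, the two points $\pm q^j$ hold $2kr^j$ agents in total. By Lemma 1, applied to $N$, the expected number of stranded agents among them is at most $6\rho J/r$.

Since at least one agent is always stranded, summing over all points gives
$$1\le\frac{4\rho}{2^J}+\frac{6\rho J^2}r=\frac{10\rho}{2^J}.$$

It remains to express $J$ in terms of $m$. Let $K=J+1$. By the choice of $J$,
$$J^2\le\log m<2+K^2+2K\log K\le(K+1+\log K)^2.$$
Hence $2^{\sqrt{\log m}}\le4(J+1)2^J\le8\sqrt{\log m}\cdot2^J\le80\rho\sqrt{\log m}$. ∎

## 5 Conclusion and Future Works

We showed that dropping anonymity does not lead to a constant approximation ratio for the $m$-CFLP with equal capacities and no spare capacity. For every fixed $k\ge2$, the ratio of a universally truthful mechanism grows faster than any power of $\log m$. When $m$ and $k$ are polynomially related, the best deterministic truthful ratio is $n^{\Theta(1)}$, so the propagating mechanisms can be improved at most in the exponent.

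Our bounds do not match the upper bound of about $n/2$. They give no growth in $k$ when $m$ is fixed, and they do not cover mechanisms that are only truthful in expectation. Two natural next steps are to determine the optimal exponent of $n$ for deterministic mechanisms, and to decide whether a deterministic truthful mechanism attains ratio $2^{O(\sqrt{\log m})}$ when $k=2$.

## References

- N. Anari, M. Charikar, and P. Ramakrishnan. Distortion in metric matching with ordinal preferences. arXiv:2305.12119, 2023.
- G. Auricchio, Z. Wang, and J. Zhang. Facility location problems with capacity constraints: Two facilities and beyond. IJCAI, 2024. arXiv:2404.13566.
- H. Aziz, H. Chan, B. E. Lee, B. Li, and T. Walsh. Facility location problem with capacity constraints: Algorithmic and mechanism design perspectives. AAAI, 2020. arXiv:1911.09813.
- I. Caragiannis, A. Filos-Ratsikas, S. K. S. Frederiksen, K. A. Hansen, and Z. Tan. Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship. arXiv:1602.08023, 2016.
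- M. Charikar, A. Haqi, J. Hastings, Y. Huang, and P. Ramakrishnan. Sublinear metric distortion for matching. arXiv:2611.05777, 2026.
- D. Fotakis and C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2014.
- A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 2013.
- T. Walsh. Strategy proof mechanisms for facility location with capacity limits. arXiv:2009.07986, 2020.

## Appendix

### Missing Proofs

*Proof of Lemma 2.* **(i)** For $j\ge1$, the definition of $g$ gives
$$w_{j+1}=\frac{g_j}{2j}=\frac{2j-1}{2j}\,w_j.$$
Thus the $w_j$ are positive and decreasing, with $w_1=1$. Moreover,
$$(2j+1)w_{j+1}^2=\frac{4j^2-1}{4j^2}(2j-1)w_j^2\le(2j-1)w_j^2.$$
By induction, $w_{j+1}\le1/\sqrt{2j+1}$. Hence $g_L/L=2w_{L+1}\le\sqrt2/t\le\frac3{2t}$.

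**(ii)** Fix $a\ge0$, and note that $H(a,a+1)=0$. For an integer $h\ge1$, let $c=a+h$ and $b=a+2h$. Comparing the sums term by term, we find
$$H(a,b)-H(a,b-1)=w_b\sum_{j=c}^{b-1}j^2,\tag{13}$$
$$H(a,b+1)-H(a,b)=w_{b+1}\sum_{j=c+1}^bj^2-c^2(g_b-g_a).\tag{14}$$
The negative term in (14) appears because the index $c$ passes from the second sum in the definition of $H$ to the first. The right-hand side of (13) is non-negative. By induction on $h$, it therefore suffices to prove that $H(a,b+1)\ge H(a,b-1)$.

We first bound the two positive terms. We have $w_b\ge w_{b+1}=g_b/(2b)$, and the function $v^2$ is convex. So these terms sum to at least
$$\frac{g_b}{2b}\sum_{j=c}^{b-1}\big(j^2+(j+1)^2\big)\ge\frac{g_b}b\int_c^bv^2\,dv=\frac{g_b}b\cdot\frac{h(b^2+bc+c^2)}3\ge hc\,g_b.$$

We now bound the negative term. If $a\ge1$, then
$$\frac{g_b}{g_a}=\prod_{j=a}^{b-1}\Big(1+\frac1{2j}\Big)\le\prod_{j=a}^{b-1}\Big(1+\frac1{a+j}\Big)=\frac{a+b}{2a}=\frac ca.$$
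Thus $g_a\ge\frac ac\,g_b$, and this inequality also holds for $a=0$. It follows that $c^2(g_b-g_a)\le hc\,g_b$.

Adding (13) and (14) now gives $H(a,b+1)\ge H(a,b-1)$, as required. ∎
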